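# Learning a Factorizable Density from Fewer Images than Pixels using Weight-Sharing Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are often trained on fewer images than each image has pixels, a regime that the nonparametric theory of factorizable densities does not cover. We study densities on $[-1,1]^D$ that are products of positive, $\beta$-smooth, $d$-variate factors, some of which coincide. For every bounded-degree factorization and every pattern of coincidences, we determine the minimax rate in total variation up to constants free of $D$ and of the sample size $n$. For a stationary Markov random field the rate is $\sqrt D\,(nD)^{-\beta/(2\beta+d)}$, so $n\gg D^{d/(2\beta)}$ images are necessary and sufficient. No decay of correlations is assumed. A diffusion estimator with shared weights attains this rate. Under weak interactions, and also in a regime where several phases coexist, it suffices to use a convolutional score model with a logarithmic window and one global pooling step. By contrast, networks without weight sharing need $n\gg D$ images, and so does vanilla score matching over regular linear sieves, even with weight sharing.

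**Keywords:** diffusion model, factorizable density, high-dimensional estimation, Markov random field, minimax rate, phase transition, score matching, weight sharing

## 1. Introduction

Let $\mathbf X^1,\dots,\mathbf X^n$ be independent draws from an unknown density $p_0$ on $[-1,1]^D$. We think of them as $n$ images with $D$ pixels each. A classical way to make such a density estimable is to assume that it is a product of factors, each involving only $d$ pixels.

Kwon et al. (2026) proved that, for $\beta$-smooth factors, a diffusion model with a sparse weight-sharing network attains the total variation rate $n^{-\beta/(2\beta+d)}$ up to logarithms. Fan et al. (2025) obtained the same rate with fully connected networks. Both results hold $D$ fixed, and the first contains a factor $(\log n)^{2D}$. Kwon et al. left three questions open:

1. How fast may $D$ grow with $n$?
2. Does weight sharing have an advantage that fully connected networks lack?
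3. Is vanilla score matching, which adds no noise, statistically worse than a diffusion model?

We answer these questions together for densities whose factors are themselves shared. The main example is a stationary Markov random field, in which the same potential acts at every position of the image. Its minimax rate turns out to be
$$
1\wedge\sqrt D\,(nD)^{-\beta/(2\beta+d)}, \tag{1}
$$
however strong the interaction. The table shows what consistency requires. When $\beta>d/2$, the threshold in the first two rows is polynomially smaller than $D$.

| Procedure | Number of images | Result |
|---|---|---|
| Any estimator | $n\gg D^{d/(2\beta)}$ is necessary | Theorem 1 |
| Diffusion with weight sharing | $n\gg D^{d/(2\beta)}$ is sufficient | Theorems 1, 2 |
| Networks without weight sharing | $n\gg D$ is necessary | Theorem 6 |
| Vanilla score matching over a regular shared linear sieve | $n\gg D$ is necessary | Theorem 7 |

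The rate (1) is what one would guess if an image consisted of $D$ independent patches. Two obstacles stand between this guess and a proof.

First, at a phase transition, changing the potential by $\delta$ can move the law by $D\delta$ rather than $\sqrt D\,\delta$. A potential estimated at the usual nonparametric rate can therefore define a very poor density. We show that the quantity amplified by $D$ is a weak norm of the error, and that this norm can be made as small as the square of the uniform error.

Second, the denoising loss has size at least $D$. Oracle inequalities based on a bound for the loss are therefore vacuous when $n<D$. We prove one whose stochastic term does not involve the dimension.

We now place these results among earlier work. The minimax theory of diffusion models began with Oko et al. (2023). Vandermeulen et al. (2024) found exponents for Markov random fields that do not depend on $D$. Growing dimension has been studied by Mei and Wu (2025) under accurate variational inference, by Gottwald et al. (2025) under a locality condition, and, for a different estimator, by Huang et al. (2026). Kumar and Deb (2026) analyze weight-sharing discrete diffusions for categorical fields. Kamb and Ganguli (2025) and Xi (2026) study local score models, and the latter relates locality to posterior correlations. Estimation of the parameters of a stationary field is classical (Besag, 1974; Comets, 1992). To our knowledge, neither (1) nor its attainment without a mixing assumption was known.

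It is known that vanilla score matching has difficulty with the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023), and that adding noise helps in parametric models (Chewi et al., 2025; Lütke Schwienhorst et al., 2026; Dennehy et al., 2026). Theorem 7 shows that this effect costs a power of $D$ for a fixed smooth potential whose one-pixel conditional densities are all bounded below. Borrowed techniques are credited where they are used.

Sections 2–4 define the estimator, the densities and the score models. Section 5 states the main results, Section 6 treats the two competing procedures, and Section 7 discusses limitations. The appendices contain the proofs.

### 1.1 Notations and Definitions

We write $\mathcal H^{\beta,K}$ for the ball of radius $K$ in the $\beta$-Hölder space on a cube, and $d_{\rm TV}$ for the total variation distance. Norms $\|\cdot\|_p$ and inner products of functions refer to the uniform probability measure. Distances between pixels are $\ell^\infty$ distances.

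The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend only on the parameters $\beta,d,\Delta,K,\rho,q$ of Section 3, and never on $n$ or $D$. We assume $n\ge2$.

## 2. Diffusion Models

The forward process is ${\rm d}\mathbf X_t=-\mathbf X_t\,{\rm d}t+\sqrt2\,{\rm d}\mathbf B_t$ with $\mathbf X_0\sim p_0$. Put $\mu_t=e^{-t}$ and $\sigma_t^2=1-\mu_t^2$. Let $k_t(y\mid z)$ be the density of $\mathcal N(\mu_tz,\sigma_t^2)$, and let $p_t$ be the density of $\mathbf X_t$. We call $\mathbf f$ *admissible* if
$$
\mathbf f(\mathbf y,t)=\frac{\mu_t\mathbf m(\mathbf y,t)-\mathbf y}{\sigma_t^2} \tag{2}
$$
for a measurable denoiser $\mathbf m$ with values in $[-1,1]^D$. The score $\nabla\log p_t$ is admissible, and its denoiser is $\mathbb E[\mathbf X_0\mid\mathbf X_t=\mathbf y]$.

Set $\underline T=(nD)^{-2/(\beta\wedge1)}$ and $\overline T=\log(nD)$. For a class $\mathcal F$ of admissible functions, let
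$$
\widehat{\mathbf f}\in\operatorname*{argmin}_{\mathbf f\in\mathcal F}\sum_{i=1}^n\ell_{\mathbf f}(\mathbf X^i),\qquad
\ell_{\mathbf f}(\mathbf x)=\int_{\underline T}^{\overline T}\mathbb E\Big[\Big\|\mathbf f(\mathbf X_t,t)+\frac{\mathbf X_t-\mu_t\mathbf x}{\sigma_t^2}\Big\|_2^2\,\Big|\,\mathbf X_0=\mathbf x\Big]{\rm d}t .
$$
The *diffusion estimator* $\widehat p$ over $\mathcal F$ is the density at time $\overline T-\underline T$ of
$$
{\rm d}\mathbf Y_t=\{\mathbf Y_t+2\mathbf f(\mathbf Y_t,\overline T-t)\}\,{\rm d}t+\sqrt2\,{\rm d}\mathbf B_t,\qquad \mathbf Y_0\sim\mathcal N(\mathbf 0,\mathbb I_D), \tag{3}
$$
with $\mathbf f=\widehat{\mathbf f}$. This is the estimator of Kwon et al. (2026), apart from the choice of $\mathcal F$. The score error of $\mathbf f$ is
$$
\mathcal R(\mathbf f)=\int_{\underline T}^{\overline T}\mathbb E\|\mathbf f(\mathbf X_t,t)-\nabla\log p_t(\mathbf X_t)\|_2^2\,{\rm d}t .
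$$

## 3. Factorizable Densities with Shared Factors

### 3.1 Sharing Assumption

A *structure* is a list $\mathcal I_1,\dots,\mathcal I_J$ of nonempty sets of ordered $d$-tuples of distinct coordinates. We require that no two tuples have the same underlying set, and that each coordinate occurs in at most $\Delta$ tuples. For potentials $u=(u_1,\dots,u_J)$, define
$$
p_u(\mathbf x)\propto\exp\Big\{\sum_{j=1}^J\sum_{I\in\mathcal I_j}u_j(\mathbf x_I)\Big\},\qquad \mathbf x\in[-1,1]^D .
$$
Let $\mathcal G$ consist of the $p_u$ with every $u_j\in\mathcal H^{\beta,K}$. Here $\beta,K>0$ are arbitrary. The potential $u_j$ is used $D_j=|\mathcal I_j|$ times, and we put
$$
\epsilon_n^2=\sum_{j=1}^JD_j\,(nD_j)^{-2\beta/(2\beta+d)} .
$$
Let $N_j$ be the power of two with $64\le N_j(nD_j)^{-1/(2\beta+d)}<128$. Then
$$
\sum_jD_jN_j^{-2\beta}\asymp\epsilon_n^2\asymp\frac1n\sum_jN_j^d,\qquad \epsilon_n^2\ge\frac1n . \tag{4}
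$$

### 3.2 Example: Stationary Markov Random Fields

Let the pixels form the torus $\mathbb V=(\mathbb Z/L\mathbb Z)^2$, so that $D=L^2$. A structure is *stationary* if each $\mathcal I_j$ consists of the $D$ translates of one tuple, called its shape. Then $J\le\Delta$, all $N_j$ equal a common value $N$, and $1\wedge\epsilon_n$ has the order (1).

For the convolutional model we consider two regimes. In both, $\eta\le1/5$ is a small constant depending only on $(d,\Delta,\rho,q)$, fixed in Appendix A. The first regime has weak interactions and an arbitrary one-pixel potential.

**(W)** Every shape has diameter at most $\rho\ge1$, and every $u_j$ is uniformly within $\eta$ of a sum of univariate functions. In this regime we set $q=1$.

### 3.3 Example: Coexisting Phases

Divide $[-1,1]$ into $q\ge2$ intervals of equal length, called wells. Let $g_0(y,z)$ be the indicator that $y$ and $z$ lie in the same well. The second regime is a nonparametric neighborhood of the low-temperature Potts model.

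**(P)** The side $L$ is even, $d=2$, and the shapes are the horizontal and the vertical edge. Both carry the same symmetric potential $u$, which satisfies $g_0\le e^u\le2$ and $\|e^u-g_0\|_1\le\eta$. In this regime we set $\rho=1$.

One such potential is needed in Section 6. Take $q=2$ and $g_1=\max\{\eta/4,\,1-{\rm dist}(\cdot,\{g_0=1\})/\eta'\}$, where the distance is 2-periodic and $\eta'$ is small. Let $u_*$ be a Fejér mean of $\log g_1$ of high order, plus its uniform approximation error. Then $u_*$ is a trigonometric polynomial that satisfies (P) and $u_*(-y,-z)=u_*(y,z)$. It does not depend on $n$ or $D$. The density $p_*=p_{u_*}$ belongs to $\mathcal G$ for every $\beta$, provided $K\ge K_0(\beta)$.

## 4. Weight-Sharing Score Models

In both models below, the $j$th potential is an element $\widetilde u_j$ of a finite set $\mathcal U_{N_j}$ of piecewise polynomials, constructed in Lemma 9. It is described by $O(N_j^d)$ bits, which are reused at all $D_j$ positions.

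The *full model* $\mathcal F_{\rm full}$ consists of the functions (2) with
$$
\mathbf m(\mathbf y,t)=\frac{\int\mathbf z\,\prod_vk_t(y_v\mid z_v)\,p_{\widetilde u}(\mathbf z)\,{\rm d}\mathbf z}{\int\prod_vk_t(y_v\mid z_v)\,p_{\widetilde u}(\mathbf z)\,{\rm d}\mathbf z}.
$$
This is the ratio of integrals that the network of Kwon et al. (2026) emulates by quadrature. As for that network, direct evaluation has cost exponential in $D$.

The *convolutional model* $\mathcal F_{\rm conv}$ uses integrals over small windows only. Let $R=\lceil C_0\log(nD)\rceil$ for a large constant $C_0$. If $L<30R$, the image is itself a small window, and we set $\mathcal F_{\rm conv}=\mathcal F_{\rm full}$. Otherwise let $W$ and $B$ be the boxes of radii $R$ and $2R$ around the pixel $0$.

Besides $\widetilde u$, the model has as parameters a probability vector $(\lambda_1,\dots,\lambda_q)$ and boundary values $\xi^1,\dots,\xi^q$ on the pixels outside $B$ within distance $\rho$ of it. Each $\lambda_k$ is a multiple of $2^{-R}$. Each boundary value is the midpoint of one of $2^R$ equal cells of $[-1,1]$. Let $\pi^k$ be the conditional law of the pixels in $B$ under $p_{\widetilde u}$, given $\xi^k$. It involves only the factors that meet $B$. For $S\subseteq W$, put
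$$
Z_S^k(\mathbf y_W)=\int\prod_{v\in S}k_t(y_v\mid z_v)\,\pi^k({\rm d}\mathbf z),\qquad
m^k(\mathbf y_W)=\frac{1}{Z^k_W(\mathbf y_W)}\int z_0\prod_{v\in W}k_t(y_v\mid z_v)\,\pi^k({\rm d}\mathbf z).
$$
Fix any order $\prec$ on the pixels, and let $S_v=\{w\in W:v+w\prec v\}$. The denoiser is
$$
m_v(\mathbf y,t)=\sum_{k=1}^q\frac{\lambda_kQ^k(\mathbf y)}{\sum_l\lambda_lQ^l(\mathbf y)}\,m^k(\mathbf y_{v+W}),\qquad
\log Q^k(\mathbf y)=\sum_{v\in\mathbb V}\log\frac{Z^k_{S_v\cup\{0\}}(\mathbf y_{v+W})}{Z^k_{S_v}(\mathbf y_{v+W})}. \tag{5}
$$
Thus $q$ filters $m^k$ slide over the image. A softmax mixes their outputs, and its inputs come from masked filters followed by global sum pooling. When $q=1$, the model is purely convolutional.

## 5. Main Results

### 5.1 Convergence Rate

**Theorem 1.** *Fix any structure, and let $\widehat p$ be the diffusion estimator over $\mathcal F_{\rm full}$. For all $n\ge2$,*
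$$
c\,(1\wedge\epsilon_n)\le\inf_{\check p}\sup_{p_0\in\mathcal G}\mathbb E\,d_{\rm TV}(p_0,\check p)\le\sup_{p_0\in\mathcal G}\mathbb E\,d_{\rm TV}(p_0,\widehat p)\le C\,(1\wedge\epsilon_n),
$$
*where the infimum is over all estimators and $c,C$ depend only on $(\beta,d,\Delta,K)$.*

A potential used $D_j$ times thus costs as much as $D_j^{d/(2\beta+d)}$ unrelated potentials. For stationary fields, consistent estimation is possible exactly when $n/D^{d/(2\beta)}\to\infty$. For example, twice differentiable nearest-neighbor potentials can be learned from any number of images much larger than $\sqrt D$.

**Theorem 2.** *Let the structure be stationary, and let $p_0\in\mathcal G$ satisfy (W) or (P). If $C_0$ is large enough, the diffusion estimator over $\mathcal F_{\rm conv}$ satisfies*
$$
\mathbb E\,d_{\rm TV}(p_0,\widehat p)\le C\sqrt D\,(nD)^{-\beta/(2\beta+d)} .
$$
*The bound remains true if the window integrals are replaced by a midpoint rule with $\exp\{C\log^3(nD)\}$ nodes.*

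The densities used for the lower bound in Theorem 1 can be taken to satisfy (W), so this rate cannot be improved under (W).

**Remark.** In the stationary case the shapes need not be known. Taking the union of the models over all choices of $J$ shapes adds at most $Jd\log D\lesssim n\epsilon_n^2$ to $\log|\mathcal F|$. By the next result, the rates do not change.

The stochastic error in both theorems is controlled as follows.

**Proposition 3.** *For every distribution on $[-1,1]^D$ and every finite class $\mathcal F$ of admissible functions,*
$$
\mathbb E\,d_{\rm TV}^2(p_{\underline T},\widehat p)\le\min_{\mathbf f\in\mathcal F}\mathcal R(\mathbf f)+\frac{2\log|\mathcal F|+1}{n}.
$$

The members of $\mathcal F$ need not be scores of any density. In particular, the proposition applies to any clipped denoising network with $s$ parameters of $b$ bits each, for which $\log|\mathcal F|\le sb$.

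The proof combines the variational interpretation of the denoising loss (Song et al., 2021) with the argument of Barron and Cover (1991). It bounds the total variation directly, without bounding $\mathcal R(\widehat{\mathbf f})$. Kumar et al. (2025) obtain nearly dimension-free bounds on the score error by a different method.

### 5.2 Approximation Theory

**Proposition 4.** *Suppose that $\epsilon_n\le1$ and $p_0=p_u\in\mathcal G$. There are $\widetilde u_j\in\mathcal U_{N_j}$ such that*
$$
\|u_j-\widetilde u_j\|_\infty\le CN_j^{-\beta},\qquad \log\int\frac{p_0^2}{p_{\widetilde u}}\le C\epsilon_n^2 .
$$
*The corresponding $\widetilde{\mathbf f}\in\mathcal F_{\rm full}$ satisfies $\mathcal R(\widetilde{\mathbf f})\le C\epsilon_n^2$.*

Here is the idea in the stationary case. Split the error of each factor into its conditional mean given all other pixels and a remainder. The remainders are conditionally independent along sparse sets of factors, so their sum has size $\sqrt D\,N^{-\beta}$ at any temperature. The conditional means may add up coherently. However, each one integrates the error against a $\beta$-smooth conditional density. If the error is nearly orthogonal to piecewise polynomials, this integral is $O(N^{-2\beta})$. The coherent part is then $O(DN^{-2\beta})$, which is the square of the incoherent part.

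**Proposition 5.** *Under the assumptions of Theorem 2, if $\epsilon_n\le1$ and $nD\ge C$, then $\min_{\mathbf f\in\mathcal F_{\rm conv}}\mathcal R(\mathbf f)\le C\epsilon_n^2$. The same holds with the midpoint rule.*

The difficulty is that the posterior given a noisy image is a strongly interacting field in a random environment. We use the fact that a posterior sample, averaged over the noisy image, has the prior law. Estimates for the prior then show that, within each phase, the posterior is local at every noise level.

## 6. Sub-Optimality without Weight Sharing or without Diffusion

### 6.1 Networks without Weight Sharing

For $\mathbf s\in\{\pm1\}^D$, let $\mathbf s\mathbf x$ denote the coordinatewise product. We call a possibly randomized estimator *reflection equivariant* if, for every $\mathbf s$, applying it to $\mathbf s\mathbf X^1,\dots,\mathbf s\mathbf X^n$ gives, in distribution, the reflection by $\mathbf s$ of its original output.

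Fully connected, locally connected and sparse networks without shared weights are closed under $\mathbf f\mapsto\mathbf s\,\mathbf f(\mathbf s\,\cdot,t)$, since this only changes signs in the first and last layers. The loss and the sampler (3) commute with this map. Empirical risk minimization over such a class, with ties broken symmetrically, is therefore reflection equivariant. So is stochastic gradient descent from a sign-symmetric initialization. The size of the network plays no role.

**Theorem 6.** *For every stationary structure with $D\ge64$ and every reflection equivariant estimator $\check p$, there is a $p_0\in\mathcal G$ with independent, identically distributed pixels such that*
$$
\mathbb E\,d_{\rm TV}(p_0,\check p)\ge c\,\big(1\wedge\sqrt{D/n}\big).
$$

The use of equivariance for lower bounds follows Ng (2004) and Li et al. (2021), who studied supervised learning.

### 6.2 Vanilla Score Matching

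We now keep weight sharing and remove the noise. Identify $[-1,1]$ with a circle, so that the integration by parts of Hyvärinen (2005) has no boundary terms. Let $W_0$ be a box of fixed radius $\rho\ge1$ around the pixel $0$. Let $\mathcal V$ be a finite-dimensional linear space of periodic $C^2$ functions of $\mathbf x_{W_0}$, which may depend on $n$ and $D$. For $h\in\mathcal V$, write $H(\mathbf x)=\sum_vh(\mathbf x_{v+W_0})$. Vanilla score matching takes
$$
\widehat h\in\operatorname*{argmin}_{h\in\mathcal V}\sum_{i=1}^n\sum_{v\in\mathbb V}\Big\{\partial_v^2H(\mathbf X^i)+\tfrac12\big(\partial_vH(\mathbf X^i)\big)^2\Big\}.
$$
As in Kwon et al. (2026), the density estimator is the limit law of the Langevin diffusion with the fitted score. Here this is $\widehat p_{\rm VS}\propto e^{\widehat H}$. We measure the regularity of the sieve by
$$
\zeta=\sup\big\{\|\partial_0H\|_\infty+\|\partial_0^2H\|_\infty:\ h\in\mathcal V,\ \|\partial_0H\|_2\le1\big\}.
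$$

**Theorem 7.** *There are constants $c,c_*,L_0>0$, depending only on $\rho$, with the following property. Let $p_0=p_*$, with $L\ge L_0$ even. Suppose that $\zeta\le c_*(nD)^{1/6}$, and that $\mathcal V$ contains $\psi=\sin(\pi x_0)$ and the true potential $h_*=u_*(x_0,x_{e_1})+u_*(x_0,x_{e_2})$. Then*
$$
\mathbb E\,d_{\rm TV}(p_*,\widehat p_{\rm VS})\ge c\,\big(1\wedge\sqrt{D/n}\big).
$$

For large $nD$, the theorem covers the correctly specified two-parameter model spanned by $h_*$ and $\psi$. Trigonometric edge potentials of degree $N'$ have $\zeta\lesssim N'^2$. Hence the theorem also covers every degree from that of $u_*$ up to $c(nD)^{1/12}$. When $\beta>5$, this range includes the degree $(nD)^{1/(2\beta+2)}$ that balances bias and variance.

Since $p_*$ satisfies (P), Theorems 2 and 7 apply to the same density. For $\beta>1$ and $D^{1/\beta}\ll n\lesssim D$, the convolutional diffusion estimator is consistent and vanilla score matching is not. Score matching misjudges the external field by about $(nD)^{-1/2}$, and this error is multiplied by $D$ in the log-odds of the two phases.

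## 7. Discussion

For stationary factorizable densities, a weight-sharing diffusion model needs only the information-theoretically necessary number of images. That number can be a small power of the number of pixels. Removing either the sharing or the noise, in the senses of Section 6, raises it to at least the order of $D$.

The results have several limits. We assume that the empirical loss is minimized exactly. Our score models are explicit integral and softmax architectures, and we have not converted them into ReLU networks. The convolutional model has quasi-polynomial size, and its guarantee does not cover critical points, although Theorem 1 does.

Theorem 7 concerns linear sieves and the stationary Langevin law. It does not cover arbitrary nonlinear classes, or chains started from the data as in Koehler and Vuong (2024). It establishes sub-optimality when $D$ grows, and makes no claim about the exponent that Kwon et al. (2026) conjectured for fixed $D$.

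## Appendix A. Auxiliary Lemmas

### A.1 Bounds for General Structures

Under $p\in\mathcal G$, the conditional density of at most $d$ coordinates given all the others is a normalized exponential of a sum of at most $d\Delta$ Hölder functions. It therefore lies in $\mathcal H^{\beta,C}$, whatever the values conditioned on. We use this fact repeatedly.

**Lemma 8.** *Let $\mathbf X\sim p\in\mathcal G$ and $H=\sum_Ih_I(\mathbf X_I)$, where $I$ runs over the tuples of the structure and each $h_I$ is bounded. Put $\bar h_I=\mathbb E[h_I(\mathbf X_I)\mid\mathbf X_{I^c}]$. For every real $s$,*
$$
\log\mathbb Ee^{s(H-\mathbb EH)}\le Cs^2\Big\{\sum_I\|h_I\|_\infty^2+\Big(\sum_I\|\bar h_I\|_\infty\Big)^2\Big\}.
$$

*Proof.* We use the coding sets of Besag (1974). Say that two tuples conflict if some tuple meets both. Color the tuples with $\chi\le(d\Delta)^2+1$ colors so that conflicting tuples get different colors.

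Fix a color $a$, and condition on all coordinates not covered by its tuples. The vectors $\mathbf X_I$ of that color become independent, and $h_I(\mathbf X_I)$ has conditional mean $\bar h_I$. By Hoeffding's lemma, $S_a=\sum_{I\text{ of color }a}(h_I-\bar h_I)$ satisfies
$$
\log\mathbb Ee^{sS_a}\le\frac{s^2}2\sum_I\|h_I\|_\infty^2 .
$$
The variable $S_0=\sum_I\bar h_I-\mathbb EH$ is centered and ranges over an interval of length at most $2\sum_I\|\bar h_I\|_\infty$, so Hoeffding's lemma applies to it too. Since $H-\mathbb EH=S_0+\dots+S_\chi$, Hölder's inequality completes the proof. ∎

**Lemma 9.** *For every power of two $N$, there is a set $\mathcal U_N$ of piecewise polynomials of bounded degree on the partition of $[-1,1]^d$ into $N^d$ equal cubes, with $\log|\mathcal U_N|\le CN^d$, such that each $u\in\mathcal H^{\beta,K}$ has an approximant $\widetilde u\in\mathcal U_N$ satisfying*
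$$
\|u-\widetilde u\|_\infty\le CN^{-\beta},\qquad \sup_{g\in\mathcal H^{\beta,1}}|\langle u-\widetilde u,g\rangle|\le CN^{-2\beta}.
$$
*If $d=2$ and $u$ is symmetric, then $\widetilde u$ can be chosen symmetric.*

*Proof.* Write $N=2^{l_*}$. Let $\Pi_l$ be the orthogonal projection onto the functions that are polynomials of degree less than $\beta$ on each of the $2^{ld}$ dyadic cubes. By scaling, these projections are uniformly bounded on $L^\infty$. Taylor's theorem then gives $\|g-\Pi_lg\|_\infty\le C2^{-l\beta}$ for $g\in\mathcal H^{\beta,1}$.

Put $\Lambda_0=\Pi_0$ and $\Lambda_l=\Pi_l-\Pi_{l-1}$. Each $\Lambda_l$ is an orthogonal projection of rank at most $C2^{ld}$, and $\|\Lambda_lg\|_\infty\le C2^{-l\beta}$. In the range of $\Lambda_l$, cover the sup-norm ball of radius $CK2^{-l\beta}$ with precision
$$
\delta_l=N^{-2\beta}2^{l\beta}2^{-(l_*-l)} .
$$
By the volume bound, the logarithm of the covering number is at most $C2^{ld}(l_*-l+1)$. Let $\mathcal U_N$ consist of the sums of one center for each $l\le l_*$. Summing over $l$ gives $\log|\mathcal U_N|\le CN^d$.

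Choosing the center nearest to each $\Lambda_lu$, we obtain $u-\widetilde u=(u-\Pi_{l_*}u)+\sum_le_l$, where $e_l$ is in the range of $\Lambda_l$ and $\|e_l\|_\infty\le\delta_l$. This gives the first bound. For the second,
$$
|\langle u-\widetilde u,g\rangle|\le|\langle u-\Pi_{l_*}u,\,g-\Pi_{l_*}g\rangle|+\sum_l|\langle e_l,\Lambda_lg\rangle|\le CN^{-2\beta}+C\sum_l\delta_l2^{-l\beta}\le CN^{-2\beta}.
$$
If $d=2$, add to $\mathcal U_N$ the symmetrizations of its elements. For symmetric $u$, symmetrizing $\widetilde u$ preserves both bounds. ∎

**Lemma 10.** *Let $G_1,\dots,G_M$, with $M\ge64$, be bounded, centered and orthogonal under the uniform law. For $\theta\in\{\pm1\}^M$, let $H_\theta=\sum_l\theta_lG_l$ and $p_\theta\propto e^{H_\theta}$. Suppose that $\|G_l\|_2^2\ge c_1\tau/M$ for all $l$, and that $\|e^{sH_\theta}\|_1\le e^{s^2\tau}$ for all $s$ and $\theta$. There is a $c_2=c_2(c_1)>0$ such that, if $\tau\le c_2(1\wedge M/n)$, every estimator has total variation risk at least $c_2\sqrt\tau$ at some $p_\theta$.*

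*Proof.* By the Varshamov–Gilbert bound, there are $e^{M/8}$ sign vectors at mutual Hamming distance at least $M/4$. For two of them, $G=H_\theta-H_{\theta'}$ satisfies $\|G\|_2^2\ge c_1\tau$ and $\|G\|_4^2\le C\tau$. Hence $\|G\|_1\ge\|G\|_2^3/\|G\|_4^2\ge c\sqrt\tau$.

Since $e^x\ge1+x$ and $1\le\|e^{H_\theta}\|_1\le e^\tau$, we have $\|2^Dp_\theta-1-H_\theta\|_1\le2(e^\tau-1)$. For small $\tau$, the chosen densities are therefore $c\sqrt\tau$-separated in total variation.

The Kullback–Leibler divergence of each $p_\theta$ from the uniform law is at most $\log\|e^{2H_\theta}\|_1\le4\tau$. By Fano's inequality, every test among the chosen densities errs with probability at least $1-8(4n\tau+\log2)/M\ge1/2$. ∎

### A.2 Defects and Phases

In this subsection, $\mathbf X\sim p_{\widetilde u}$, where $\widetilde u$ is measurable and uniformly within $\eta$ of potentials satisfying (W) or (P). In case (P), we assume that $\widetilde u$ is symmetric and the same on both shapes. We can then write
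$$
p_{\widetilde u}(\mathbf x)\propto\prod_va(x_v)\prod_I\{g_0(\mathbf x_I)+r_I(\mathbf x_I)\},\qquad r_I\ge0 .
$$
In case (W), we take $g_0=1$, and $r_I\le e^{4\eta}-1$. In case (P), we take $a=1$ and $r_I=r=e^{\widetilde u+\eta}-g_0$, so that $g_0+r\le3$ and $\|r\|_1\le7\eta$.

Following Edwards and Sokal (1988), introduce a random set $\omega$ of tuples, called *defects*. The pair $\Xi=(\mathbf X,\omega)$ has weight
$$
\prod_va(x_v)\prod_{I\in\omega}r_I(\mathbf x_I)\prod_{I\notin\omega}g_0(\mathbf x_I). \tag{6}
$$

**Lemma 11.** *For each $\varepsilon>0$, if $\eta\le\eta_0(\varepsilon,q)$, then $\mathbb P(A\subseteq\omega)\le\varepsilon^{|A|}$ for every set $A$ of tuples.*

*Proof.* We have $\mathbb P(A\subseteq\omega)=\mathbb E\prod_{I\in A}\kappa_I(\mathbf X_I)$, where $\kappa_I=r_I/(g_0+r_I)\le1$. This settles case (W).

In case (P), the law is invariant under reflection in any horizontal or vertical line of pixels. The two halves of the torus are conditionally independent given the pixels fixed by the reflection, so the law is reflection positive. The chessboard estimate (Fröhlich et al., 1978; Biskup, 2009, Section 5) therefore applies. It states that the expectation of a product of functions of distinct unit squares is at most the product of their norms. The norm of such a function is the $D$th root of the expected product of its $D$ reflected copies.

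Suppose first that $A$ consists of horizontal edges. Regard each $\kappa_I$ as a function of the square above $I$. The product of its reflected copies is the product of $\kappa^2$ over the horizontal edges of every second row. This is at most the product of $\kappa$ over $D/4$ disjoint edges. Relative to the uniform law, the normalizing constant of $\prod_I(g_0+r)$ is at least $q^{-D}$, as one sees by keeping all pixels in one well. The norm is thus at most
$$
\big\{q^D\,3^{2D}\,(7\eta)^{D/4}\big\}^{1/D}=9q(7\eta)^{1/4}.
$$
The same holds for vertical edges. For a general $A$, keep only the more frequent orientation, and choose $\eta$ with $9q(7\eta)^{1/4}\le(\varepsilon\wedge1)^2$. ∎

Assume from now on that $L\ge30R$. Call two pixels adjacent if their distance is at most $\rho$. Call a set of pixels *sparse* if each of its components has fewer than $l=\lfloor R/\rho\rfloor$ elements, and hence diameter less than $R$. Let $V(\omega)$ be the set of pixels that belong to a defect.

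Let $\omega,\omega'$ be two copies of the defect set, with arbitrary dependence. There are at most $DC^l$ connected sets of $l$ pixels. If one of them lies in $V(\omega)\cup V(\omega')$, then $\omega$ or $\omega'$ contains at least $l/(2d)$ of the at most $\Delta l$ tuples meeting it. By Lemma 11, for small $\varepsilon$,
$$
\mathbb P\{V(\omega)\cup V(\omega')\text{ is not sparse}\}\le2DC^l2^{\Delta l}\varepsilon^{l/(2d)}\le De^{-l}=:\delta . \tag{7}
$$
We fix $\varepsilon$ small enough for (7) and for Lemma 13 below. This fixes $\eta$.

Each sparse set $U$ has a *sea*. In case (W), the sea is $\mathbb V\setminus U$. In case (P), lift $U$ periodically to $\mathbb Z^2$. The complement of the lift has a unique infinite nearest-neighbor component, and the sea is its image in $\mathbb V$. This is a standard planar fact. The exterior boundary of a finite set that is connected through sides or corners is connected through sides (Timár, 2013), so paths can be routed around the components of $U$ with their holes filled.

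In both cases, the sea is disjoint from $U$ and shrinks as $U$ grows. The components of its complement, which we call *islands*, have diameter less than $R$.

In case (P), if $V(\omega)$ is sparse, then all pixels of its sea lie in one well, because no edge at a sea pixel is a defect. Let the *phase* $\Theta$ be the index of this well. In all other situations put $\Theta=1$. The phase is invariant under translations.

**Lemma 12.** *Let $\mathbf Y$ have the conditional law $\prod_vk_t(\cdot\mid X_v)$ given $\Xi$.*

*(a) For all $v\in\mathbb V$, $S\subseteq\mathbb V$ and $t>0$,*
$$
\mathbb E\,d_{\rm TV}\big\{\mathbb P(X_v\in\cdot\mid\Theta,\mathbf Y_S),\ \mathbb P(X_v\in\cdot\mid\Theta,\mathbf Y_{S\cap(v+W)})\big\}\le\delta .
$$

*(b) There are boundary values $\xi^1,\dots,\xi^q$, not necessarily on the grid, such that the marginals $\pi^k_W$ of the laws $\pi^k$ on $W$ satisfy*
$$
\mathbb E\,d_{\rm TV}\big\{\mathbb P(\mathbf X_W\in\cdot\mid\Theta),\ \pi^\Theta_W\big\}\le3\delta .
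$$

*Proof.* We apply the swapping argument of van den Berg (1993) to two posterior samples. Part (b) is a form of the mixing within a phase studied by Gheissari and Sinclair (2022).

Fix $A,S'\subseteq\mathbb V$, and let $O$ be the set of pixels at distance more than $R$ from $A$. Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $(\Theta,\mathbf Y_{S'})$. We claim that
$$
d_{\rm TV}\big\{{\rm Law}(\mathbf X_A,\mathbf X_O,\Theta,\mathbf Y_{S'}),\ {\rm Law}(\mathbf X'_A,\mathbf X_O,\Theta,\mathbf Y_{S'})\big\}\le\delta . \tag{8}
$$
Unconditionally, $\Xi'$ has the law of $\Xi$. By (7), the set $U=V(\omega)\cup V(\omega')$ is sparse outside an event of probability $\delta$. When it is sparse, let $\Gamma$ be the union of $A$ and the islands of $U$ that meet $A$. Then $\Gamma$ is disjoint from $O$. Exchange between $\Xi$ and $\Xi'$ the pixel values in $\Gamma$ and the defect indicators of the tuples contained in $\Gamma$. This leaves $U$ and $\Gamma$ unchanged, so it is an involution of the event that $U$ is sparse.

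We check that the exchange preserves the joint law. A tuple that meets both $\Gamma$ and its complement contains a pixel of the sea of $U$, so it is a defect in neither copy. In case (P), its two pixels lie in the well $\Theta$ in both copies. Its factor $g_0$ thus equals one before and after the exchange. Every other factor of (6) either stays in place or moves to the other copy. The sea pixels stay in the well $\Theta$, so both phases are unchanged.

The joint density of $(\Xi,\Xi',\mathbf Y_{S'})$ is the product of the two weights (6), the likelihood $\prod_{v\in S'}k_t(Y_v\mid X_v)k_t(Y_v\mid X'_v)$, the indicator that the phases agree, and a function of $(\Theta,\mathbf Y_{S'})$. It is therefore invariant, and (8) follows.

For (a), take $A=\{v\}$ and $S'=S\cap(v+W)$. Since $S\setminus S'\subseteq O$, we can generate $\mathbf Y_{S\setminus S'}$ from $\mathbf X_O$ with fresh noise. By (8), the laws of $(X_v,\Theta,\mathbf Y_S)$ and $(X'_v,\Theta,\mathbf Y_S)$ are within $\delta$. This is the assertion.

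For (b), take $A=W$ and $S'=\emptyset$, so that $O=\mathbb V\setminus B$. Outside an event of probability $\delta$, the phase agrees with a function of $\mathbf X_O$. This is trivial in case (W). In case (P), fix a box of radius $3R$ inside $O$, and suppose that $V(\omega)$ is sparse. The box contains a sea path of diameter at least $R$, and every nearest-neighbor path of that diameter meets the sea. So $\Theta$ is the well of any such path in the box whose pixels all lie in one well.

Now draw $\mathbf X''_W$ afresh from the conditional law of $\mathbf X_W$ given $\mathbf X_O$. The pairs $(\mathbf X''_W,\mathbf X_O)$ and $(\mathbf X_W,\mathbf X_O)$ have the same law. By the previous paragraph, their laws are within $2\delta$ after $\Theta$ is appended. Together with (8), this gives
$$
\mathbb E\,d_{\rm TV}\big\{\mathbb P(\mathbf X_W\in\cdot\mid\mathbf X_O),\ \mathbb P(\mathbf X_W\in\cdot\mid\Theta)\big\}\le3\delta .
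$$
For each $k$ with $\mathbb P(\Theta=k)>0$, choose a value of $\mathbf X_O$ at which the distance is at most its conditional mean given $\Theta=k$. Let $\xi^k$ be its restriction to the boundary of $B$. The remaining $\xi^k$ are arbitrary. ∎

## Appendix B. Proofs for the Approximation Theory

### B.1 Proof of Proposition 4

Take $\widetilde u_j$ from Lemma 9, and put $h_I=\widetilde u_j-u_j$ for $I\in\mathcal I_j$. Then $\|h_I\|_\infty\le CN_j^{-\beta}$. The conditional density of $\mathbf X_I$ given $\mathbf X_{I^c}$ lies in $\mathcal H^{\beta,C}$, so $\|\bar h_I\|_\infty\le CN_j^{-2\beta}$. Let $H=\sum_Ih_I$. By Lemma 8 and (4),
$$
\log\int\frac{p_0^2}{p_{\widetilde u}}=\log\mathbb Ee^{H-\mathbb EH}+\log\mathbb Ee^{-(H-\mathbb EH)}\le C(\epsilon_n^2+\epsilon_n^4)\le C\epsilon_n^2 .
$$
Let $\widetilde p_t$ be the forward evolution of $p_{\widetilde u}$. De Bruijn's identity, data processing and Jensen's inequality give
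$$
\mathcal R(\widetilde{\mathbf f})={\rm KL}(p_{\underline T},\widetilde p_{\underline T})-{\rm KL}(p_{\overline T},\widetilde p_{\overline T})\le{\rm KL}(p_0,p_{\widetilde u})\le\log\int\frac{p_0^2}{p_{\widetilde u}} .\qquad∎
$$

### B.2 Proof of Proposition 5

Take $\widetilde u$ and $\widetilde{\mathbf f}$ from Proposition 4. In case (P), use the same symmetric approximant on both shapes. Since $nD\ge C$, the approximants are within $\eta$ of the true potentials, and Appendix A.2 applies. We first work under $p_{\widetilde u}$.

Take the $\xi^k$ from Lemma 12(b), put $\lambda_k=\mathbb P(\Theta=k)$, and round these parameters to their grids. On each cube of its partition, $\widetilde u_j$ is a bounded polynomial and hence $CN$-Lipschitz. The grid refines this partition, so rounding changes $\pi^k$ by at most $CRN2^{-R}$ in total variation. Put $\delta'=\delta+RN2^{-R}$. By increasing $C_0$, we can make $\delta'$ smaller than any fixed power of $1/(nD)$.

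We use the following elementary fact. If two joint laws are within $\delta$ in total variation, then their conditional laws are within $2\delta$ on average. Combining it with both parts of Lemma 12 and with translation invariance gives, for all $v$, $S$ and $t$,
$$
\mathbb E\,d_{\rm TV}\big\{\mathbb P(X_v\in\cdot\mid\Theta,\mathbf Y_S),\ \pi^\Theta_v(\cdot\mid\mathbf Y_{S\cap(v+W)})\big\}\le C\delta' . \tag{9}
$$
Here $\pi^k_v(\cdot\mid\cdot)$ is the posterior of the central pixel under the prior $\pi^k$ translated to $v$.

The $v$th factor of $Q^k$ in (5) is the predictive density of $Y_v$ under that prior, given the earlier pixels of its window. Hence $Q^k$ is a probability density. Apply (9) with $S=\{w:w\prec v\}$, and couple one pixel at a time. This shows that the law of $(\Theta,\mathbf Y)$ is within $CD\delta'$ of $\lambda_kQ^k(\mathbf y)$. The softmax weights in (5) are therefore within $CD\delta'$ of $\mathbb P(\Theta=\cdot\mid\mathbf Y)$ on average.

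Next, (9) with $S=\mathbb V$ gives $\mathbb E|\mathbb E[X_v\mid\Theta,\mathbf Y]-m^\Theta(\mathbf Y_{v+W})|\le C\delta'$. It follows that the error
$$
e_v(\mathbf Y)=m_v(\mathbf Y,t)-\mathbb E[X_v\mid\mathbf Y]
$$
satisfies $\mathbb E|e_v|\le CD\delta'$. Also $|e_v|\le2$.

We now return to $p_0$. Proposition 4 and data processing give $\int p_t^2/\widetilde p_t\le C$. By the Cauchy–Schwarz inequality, $\int e_v^2\,p_t\le C(D\delta')^{1/2}$. Moreover, $\int_{\underline T}^\infty\mu_t^2\sigma_t^{-4}\,{\rm d}t\le1/\underline T$. The function $\mathbf f$ defined by (2) and (5) therefore satisfies
$$
\mathcal R(\mathbf f)\le2\mathcal R(\widetilde{\mathbf f})+\frac{CD(D\delta')^{1/2}}{\underline T}\le C\epsilon_n^2
$$
for large $C_0$.

Finally, consider the midpoint rule with $2^R$ nodes on each axis. It has $2^{R|B|}\le\exp\{C\log^3(nD)\}$ nodes. Within one cell, the logarithm of each likelihood-weighted Gibbs factor varies by at most
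$$
C|B|\,2^{-R}\big\{N+(1+\|\mathbf y\|_\infty)/\underline T\big\}.
$$
Each coordinate of (5) changes by at most $CD$ times this amount, and it stays in $[-1,1]$. Since $\mathbb E\|\mathbf X_t\|_\infty^2\le D$, the resulting change in $\mathcal R(\mathbf f)^{1/2}$ is at most $1/n$ for large $C_0$. ∎

## Appendix C. Proofs for the Convergence Rate

### C.1 Proof of Proposition 3

Let $Q_{\mathbf f}$ be the path law of (3). Let $P_{\mathbf x}$ be the law of the forward path on $[\underline T,\overline T]$, started from $\mathbf x$ at time zero and reversed in time. Let $P$ be the mixture of the $P_{\mathbf x}$ over the data distribution.

By time reversal (Haussmann and Pardoux, 1986), $P_{\mathbf x}$ and $P$ solve the equation in (3), with their own initial laws and with denoisers $\mathbf x$ and $\mathbb E[\mathbf X_0\mid\mathbf X_t]$ respectively. Any two admissible drifts differ by a bounded function. Girsanov's theorem thus shows that all these path laws are equivalent, that their Kullback–Leibler divergences below are finite, and that
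$$
{\rm KL}(P_{\mathbf x},Q_{\mathbf f})=\ell_{\mathbf f}(\mathbf x)+b(\mathbf x),\qquad
{\rm KL}(P,Q_{\mathbf f})=\mathcal R(\mathbf f)+{\rm KL}\big(p_{\overline T},\mathcal N(\mathbf 0,\mathbb I_D)\big),
$$
where $b$ does not depend on $\mathbf f$. By convexity, the last term is at most $-\frac D2\log(1-\mu_{\overline T}^2)\le1/n$.

Define
$$
\nu_{\mathbf f}(\mathbf x)={\rm KL}(P_{\mathbf x},Q_{\mathbf f})-{\rm KL}(P_{\mathbf x},P)=\int\log\frac{{\rm d}P}{{\rm d}Q_{\mathbf f}}\,{\rm d}P_{\mathbf x}.
$$
Then $\widehat{\mathbf f}$ minimizes $\sum_i\nu_{\mathbf f}(\mathbf X^i)$, and $\mathbb E\nu_{\mathbf f}(\mathbf X^1)\le\mathcal R(\mathbf f)+1/n$. Put $T_{\mathbf f}=d_{\rm TV}(P,Q_{\mathbf f})$. Jensen's inequality under $P_{\mathbf x}$, followed by Le Cam's inequality, gives
$$
\mathbb Ee^{-\nu_{\mathbf f}(\mathbf X^1)/2}\le\int\sqrt{{\rm d}P\,{\rm d}Q_{\mathbf f}}\le(1-T_{\mathbf f}^2)^{1/2}\le e^{-T_{\mathbf f}^2/2}.
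$$
By independence and a sum over $\mathcal F$,
$$
\mathbb E\exp\Big\{\frac n2T_{\widehat{\mathbf f}}^2-\frac12\sum_i\nu_{\widehat{\mathbf f}}(\mathbf X^i)\Big\}\le|\mathcal F| .
$$
A second application of Jensen's inequality yields
$$
\mathbb ET_{\widehat{\mathbf f}}^2\le\mathbb E\min_{\mathbf f}\frac1n\sum_i\nu_{\mathbf f}(\mathbf X^i)+\frac{2\log|\mathcal F|}n\le\min_{\mathbf f}\mathcal R(\mathbf f)+\frac{2\log|\mathcal F|+1}n .
$$
The terminal marginals of $P$ and $Q_{\widehat{\mathbf f}}$ are $p_{\underline T}$ and $\widehat p$, so $d_{\rm TV}(p_{\underline T},\widehat p)\le T_{\widehat{\mathbf f}}$. ∎

### C.2 Upper Bounds in Theorems 1 and 2

We may assume that $\epsilon_n\le1$ and $nD\ge C$, since otherwise the bounds are trivial by (4).

We first bound the early stopping error. Let $K_v$ be the Markov kernel that applies $k_t$ to coordinate $v$ only. Markov kernels contract total variation, so telescoping gives
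$$
d_{\rm TV}(p_0,p_t)\le\sum_vd_{\rm TV}(p_0,p_0K_v).
$$
To bound the $v$th term, condition on the other coordinates. The conditional density of $X_v$ is supported on $[-1,1]$ and lies in $\mathcal H^{\beta,C}$. For $t\le1$, the map $x\mapsto\mu_tx+\sigma_tz$ therefore changes it by at most $C(1-\mu_t+\sigma_t|z|)^{\beta\wedge1}$ in total variation. Averaging over a standard normal $z$ gives
$$
d_{\rm TV}(p_0,p_{\underline T})\le CD\,\underline T^{(\beta\wedge1)/2}=C/n .
$$

By Lemma 9 and (4), $\log|\mathcal F_{\rm full}|\le Cn\epsilon_n^2$. The additional parameters of $\mathcal F_{\rm conv}$ contribute at most $CR^2\lesssim(nD)^{d/(2\beta+d)}\le n\epsilon_n^2$. Both upper bounds now follow from Propositions 3–5 and the triangle inequality. ∎

### C.3 Lower Bound in Theorem 1

Let $\varphi$ be a nonzero smooth odd function, supported in $(-1,1)$ and bounded by one. For each $j$, divide $[-1,1]^d$ into $N_j^d$ equal cubes. Let $\varphi_{j,l}$ be the function $\varphi^{\otimes d}$ rescaled to the $l$th cube. Put
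$$
u_j=a_j\sum_l\theta_{j,l}\varphi_{j,l},\qquad a_j=c_0(1\wedge\epsilon_n^{-1})N_j^{-\beta},\qquad\theta_{j,l}\in\{\pm1\}.
$$
For small $c_0$, these potentials lie in $\mathcal H^{\beta,K}$ and are uniformly small.

We apply Lemma 10 to $G_{j,l}=a_j\sum_{I\in\mathcal I_j}\varphi_{j,l}(\mathbf x_I)$. There are $M=\sum_jN_j^d\asymp n\epsilon_n^2$ such functions, and $M\ge64$. Each $\varphi_{j,l}$ integrates to zero in each variable, and different tuples have different underlying sets. Hence all the functions $\varphi_{j,l}(\mathbf x_I)$ are orthogonal, and
$$
\|G_{j,l}\|_2^2\asymp D_ja_j^2N_j^{-d}\asymp c_0^2(1\wedge\epsilon_n^{-2})/n .
$$
Apply Lemma 8 to the uniform density, for which $\bar h_I=0$. It gives the exponential moment condition with
$$
\tau=C\sum_jD_ja_j^2\asymp c_0^2(1\wedge\epsilon_n^2).
$$
Thus $\|G_{j,l}\|_2^2\asymp\tau/M$, with constants that do not depend on $c_0$. For small $c_0$, Lemma 10 gives the lower bound $c(1\wedge\epsilon_n)$. ∎

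## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 6

Let $a^2=c_0/(n\vee D)$, and let $p_\theta\propto\exp(a\sum_v\theta_vx_v)$ for $\theta\in\{\pm1\}^D$. For small $c_0$, Lemma 10 applies with $G_v=ax_v$, $M=D$ and $\tau=Da^2$. So $\check p$ has risk at least $c(1\wedge\sqrt{D/n})$ at some $p_\theta$.

Each $p_\theta$ is a reflection of $p_{(1,\dots,1)}$, so by equivariance the risk is the same at all of them. The density $p_{(1,\dots,1)}$ belongs to $\mathcal G$: take $u_1(\mathbf z)=az_1$ and all other potentials zero. ∎

### D.2 Proof of Theorem 7

Constants in this subsection depend only on $\rho$. Let $\Psi(\mathbf x)=\sum_v\sin(\pi x_v)$.

**Lemma 13.** *Under $p_*$, we have $\mathbb P(|\Psi(\mathbf X)|\ge D/4)\ge1/8$.*

*Proof.* This is the Peierls argument. An edge joining different wells is a defect. If two pixels $v\ne v'$ lie in different wells, the duals of such edges contain a cycle that surrounds $v$, surrounds $v'$, or winds around the torus. There are at most $Cl^23^l$ such cycles of length $l$, since a winding cycle has $l^2\ge D$.

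By Lemma 11, outside an event of probability $C\varepsilon\le0.03$, the two pixels lie in the same well and belong to no defect. Given $\omega$ and the wells of all pixels, they are then independent and uniform on that well. Hence
$$
\mathbb E\sin(\pi X_v)\sin(\pi X_{v'})\ge4/\pi^2-0.06\ge1/3 .
$$
It follows that $\mathbb E(\Psi/D)^2\ge1/4$. Since $|\Psi|\le D$, the claim follows. ∎

For $h\in\mathcal V$, put $\|h\|=\|\partial_0H\|_2$. If $\|h\|=0$, then $H$ is constant. We quotient out such elements, which makes $\mathcal V$ a Euclidean space. Define
$$
\mathcal LH=\sum_v\big(\partial_v^2H+\partial_v\log p_*\cdot\partial_vH\big).
$$
The $v$th summand depends only on the pixels within distance $2\rho$ of $v$. By integration by parts, it has conditional mean zero under $p_*$ given all pixels other than $v$.

Let $\mathsf M_v$ denote uniform averaging over $x_v$. Then $(1-\mathsf M_v)\mathcal LH$ depends only on the pixels within distance $4\rho$ of $v$.

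We also use the following observation. If all first partial derivatives of a log-density are bounded by a constant, then the conditional and marginal densities of any bounded number of pixels are bounded above and below by constants.

**Lemma 14.** *For every $h\in\mathcal V$, we have $\|(1-\mathsf M_0)\mathcal LH\|_2\ge c\|h\|$, where $c$ does not depend on $\mathcal V$.*

*Proof.* Let $\|h\|=1$, and denote the left side by $\gamma$. We may assume that $\gamma\le1$. Only boundedly many first-order terms of $\mathcal LH$ depend on $x_0$, so $\|(1-\mathsf M_0)\sum_v\partial_v^2H\|_2\le C$. In terms of the Fourier coefficients $H_{\mathbf k}$ of $H$, this reads
$$
\sum_{\mathbf k:\,k_0\ne0}\|\mathbf k\|_2^4\,|H_{\mathbf k}|^2\le C .
$$
Let $H'$ be the truncation of $H$ to $\|\mathbf k\|_2\le N_0$. Then $\|\partial_v(H-H')\|_2\le C/N_0$ for every $v$. Each $\partial_vH'$ has a bounded number of Fourier terms, so $\|\partial_vH'\|_\infty\le b$ for some $b=b(N_0,\rho)$.

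Let $p'\propto p_*e^{H'/b}$. The partial derivatives of $\log p'$ are bounded by a constant that does not depend on $N_0$. Integration by parts gives $\mathbb E_{p_*}\mathcal LH=0$ and
$$
-\mathbb E_{p'}\mathcal LH=\frac1b\sum_v\mathbb E_{p'}[\partial_vH\,\partial_vH']\ge\frac Db\Big(c-\frac C{N_0}\Big).
$$
Fix $N_0$ so large that the right side is at least $c'D$ for some $c'>0$.

On the other hand, $\mathcal LH$ equals a constant plus
$$
\sum_v\Big(\prod_{w\prec v}\mathsf M_w\Big)(1-\mathsf M_v)\mathcal LH .
$$
Each summand depends on boundedly many pixels and has $L^2$ norm at most $\gamma$. Hence $|\mathbb E_{p_*}\mathcal LH-\mathbb E_{p'}\mathcal LH|\le CD\gamma$, and so $\gamma\ge c$. ∎

*Proof of Theorem 7.* Define a symmetric operator $\widehat A$ on $\mathcal V$ and a vector $\widehat b\in\mathcal V$ by
$$
\langle h,\widehat Ah\rangle=\frac1{nD}\sum_{i,v}\big(\partial_vH(\mathbf X^i)\big)^2,\qquad
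\langle h,\widehat b\rangle=\frac1{nD}\sum_i\mathcal LH(\mathbf X^i).
$$
Expanding the loss around $h_*$ shows that $\widehat h=h_*-\widehat A^{-1}\widehat b$ whenever $\widehat A$ is invertible.

The term indexed by $(i,v)$ has Frobenius norm at most $\zeta^2/(nD)$ in $\widehat A$, and norm at most $C\zeta/(nD)$ in $\widehat b$. By conditional centering, the terms of $\widehat b$ are uncorrelated unless they come from nearby pixels of the same image. Therefore
$$
\mathbb E\|\widehat b\|^2\le\frac{C\zeta^2}{nD}. \tag{10}
$$

Choose at least $cD$ pixels at mutual distance at least $20\rho$, and surround each by a block of radius $4\rho$. Let $\mathcal O$ be the $\sigma$-field generated by the pixels outside the blocks, in all $n$ images. Given $\mathcal O$, the blocks are independent, and their densities are bounded above and below. Each term of $\widehat A$ and $\widehat b$ involves at most one block.

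Put $\bar A=\mathbb E[\widehat A\mid\mathcal O]$. Then
$$
\bar A\succeq c\,{\rm Id},\qquad \mathbb E\|\widehat A-\bar A\|^2\le\frac{C\zeta^4}{nD},\qquad\mathbb E\|\bar A\|\le C . \tag{11}
$$
The first bound uses only the terms at the block centers, and the second follows from conditional independence. For the third, split $\mathbb V$ into boundedly many classes of pixels at mutual distance at least $20\rho$. For each class, condition on the outside of the blocks around its own pixels. The corresponding part of $\widehat A$ has conditional mean at most $C\,{\rm Id}$, and its expected deviation from this mean is at most $C\zeta^2(nD)^{-1/2}\le C$. Thus $\mathbb E\|\bar A\|\le\mathbb E\|\widehat A\|\le C$.

Now fix a nonrandom $\mathbf x$ with $|\Psi(\mathbf x)|\ge D/4$. Define $g\in\mathcal V$ by
$$
\langle g,h\rangle=\frac{H(\mathbf x)-H(-\mathbf x)}D .
$$
Then $\langle g,h_*\rangle=0$ and $|\langle g,\psi\rangle|\ge1/2$, so $\|g\|\ge c$. The vector $a=\bar A^{-1}g$ is $\mathcal O$-measurable. When $\widehat A$ is invertible,
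$$
\langle g,\widehat h\rangle=-\langle a,\widehat b\rangle-\big\langle a,(\bar A-\widehat A)\widehat A^{-1}\widehat b\big\rangle . \tag{12}
$$

Given $\mathcal O$, the variable $nD\langle a,\widehat b\rangle$ is a constant plus a sum of at least $cnD$ independent block terms. Each is bounded by $C\zeta\|a\|$. The variance of a block term is at least a constant times its variance under the uniform law. The latter is at least $\|(1-\mathsf M_v)\mathcal LH_a\|_2^2$, where $v$ is the block center and $H_a$ is the sum of translates of $a$. By Lemma 14, each variance is thus at least $c\|a\|^2$. The Berry–Esseen theorem gives, for every $s>0$,
$$
\mathbb P\Big(|\langle a,\widehat b\rangle|\le\frac{2s\|a\|}{\sqrt{nD}}\Big)\le Cs+\frac{C\zeta}{\sqrt{nD}} .
$$
Since $\zeta\ge1$, we have $\zeta^k/\sqrt{nD}\le c_*^3$ for $k\le3$. Fix $s$ small and then $c_*$ small, so that this probability is at most $1/5$.

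By (10), (11) and Markov's inequality, the following three statements hold together with probability at least $4/5$, provided $c_*$ is small:

- $\widehat A\succeq c\,{\rm Id}$;
- $\|a\|\ge c$;
- the last term of (12) is at most $Cc_*^3\|a\|/\sqrt{nD}\le s\|a\|/\sqrt{nD}$ in absolute value.

Hence, with probability at least $3/5$,
$$
\Big|\log\frac{\widehat p_{\rm VS}(\mathbf x)}{\widehat p_{\rm VS}(-\mathbf x)}\Big|=D\,|\langle g,\widehat h\rangle|\ge c\sqrt{D/n}.
$$
On this event, one of $\log\widehat p_{\rm VS}(\mathbf x)$ and $\log\widehat p_{\rm VS}(-\mathbf x)$ differs from $\log p_*(\mathbf x)=\log p_*(-\mathbf x)$ by at least half that amount. Consequently,
$$
\mathbb E\Big[|\widehat p_{\rm VS}(\mathbf x)-p_*(\mathbf x)|+|\widehat p_{\rm VS}(-\mathbf x)-p_*(-\mathbf x)|\Big]\ge c\,\big(1\wedge\sqrt{D/n}\big)\,p_*(\mathbf x).
$$
Integrating over $\{|\Psi|\ge D/4\}$ and applying Lemma 13 completes the proof. ∎
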